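# A barrier to accelerating safeguarded conjugate gradient methods under worst-case strong Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence of conjugate gradient (CG) methods is commonly secured by a safeguard: the criterion $|\beta_k|\le\mu\|g_k\|^2/\|d_{k-1}\|^2$ of Yousif et al., an angle test, or a periodic restart. We show that, once the parameters of the safeguard and of the strong Wolfe line search are fixed, no choice of coefficients has a better worst-case order than steepest descent. For every large condition number $\kappa$ we give one function of three variables, one starting point and one strong Wolfe line search for which every safeguarded run needs $\Omega(\kappa\log(1/\epsilon))$ iterations. The coefficients may be negative, random, or chosen with full knowledge of the function. The line search may return any strong Wolfe step outside a small exceptional set, but exact line search is not covered. We prove similar bounds for convex functions and for bounded multi-term directions. Finally, on functions of the same family and for $\sigma\le1/4$, the unmodified Hestenes–Stiefel method achieves in a bounded number of iterations a reduction for which safeguarded runs with such steps need almost $\kappa$.

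**Keywords:** Unconstrained optimization; Conjugate gradient methods; Strong Wolfe line search; Restarts; Lower complexity bounds

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ has a Lipschitz continuous gradient $g$. A CG method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$

with $g_k=g(x_k)$. A strong Wolfe line search returns any $\alpha_k>0$ with

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$|g(x_k+\alpha_kd_k)^Td_k|\le\sigma|g_k^Td_k|,\tag{1.4}$$

where $0<\delta<\sigma<1$. The classical coefficients are those of Fletcher and Reeves (1964) (FR), of Polak and Ribière (1969) and Polyak (1969) (PRP), and of Hestenes and Stiefel (1952) (HS). The last one is

$$\beta_k^{HS}=\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})}.$$

PRP and HS perform well in practice but can fail to converge (Powell, 1984; Diao, 2026). Many modifications therefore restrict $\beta_k$ (Gilbert and Nocedal, 1992; Yousif, 2020). Yousif et al. (2022) proved sufficient descent and global convergence for every method with

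$$|\beta_k|\le\mu\frac{\|g_k\|^2}{\|d_{k-1}\|^2},\qquad\mu\ge1,\qquad\sigma<\frac1{4\mu}.\tag{1.5}$$

They truncated PRP and HS accordingly and obtained the OPRP and OHS methods. The purpose of such a criterion is to gain a convergence proof while keeping the speed of CG. Since (1.5) leaves an interval of coefficients at every iteration, one may ask whether some choice within it is provably faster than steepest descent.

The known negative results concern particular ways of choosing the parameters.

- Nemirovski and Yudin (1983) and Das Gupta et al. (2023) gave examples on which classical CG formulas do no better than steepest descent.
- Forsythe (1968) studied the slow convergence of restarted linear CG when the dimension exceeds the restart length.
- Kuruzov et al. (2026) proved lower bounds for exact subspace minimization with short memory.
- Goujaud et al. (2025) and Ma and Zhang (2026) excluded Nesterov's rate for the heavy-ball method with constant and with predetermined parameters, respectively.

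Oracle lower bounds cover all formulas, but they reach only the order $\sqrt\kappa$, need large dimension, and do not apply to a method that knows $f$. On the positive side, Karimi and Vavasis (2024) obtain acceleration by leaving the recurrence (1.2).

In this paper we answer the question negatively, for a class much larger than (1.5).

**Definition 1.1:** Let $B\ge1$ and let $s\ge1$ be an integer. Consider a run with $d_0=-g_0$, $d_k\in\operatorname{span}\{g_k,d_{k-1}\}$ and $g_k^Td_k<0$. An index $k$ is *safe* if $k=0$ or

$$\frac{-g_k^Td_k}{\|d_k\|}\ge\frac1B\min\{\|g_k\|,\|g_{k-1}\|\}.\tag{1.6}$$

The run is *$(B,s)$-safeguarded* if any $s$ consecutive indices include a safe one.

Nothing is assumed about how the directions are found. For fixed $B,s,\delta,\sigma$ and large $\kappa$, we construct a single function on $\mathbb R^3$ and a single strong Wolfe line search for which all such runs converge no faster than $(1-O(1/\kappa))^k$. Consequently, no theorem that assumes only (1.3) and (1.4) of the steps can give any safeguarded method a better order. We know of no earlier bound of order $\kappa$ that holds for all coefficient sequences at once.

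The lower bound is proved in Section 2 and applied to (1.5) and other safeguards in Section 3. Section 4 compares it with the unmodified HS method.

## 2. A lower bound for every safeguarded method

Our function is a long valley, and a long step is possible only along a direction nearly parallel to its axis. The cross-section of the valley is chosen so that its gradient never stays in a hyperplane along a segment. As a result, most Wolfe steps keep the plane $\operatorname{span}\{g_{k+1},d_k\}$ away from the axis.

### 2.1. The function and the line search

Write $x=(t,y)\in\mathbb R\times\mathbb R^q$ with $q\ge2$, and put

$$\psi(y)=\frac1{5q^3}\sum_{i=1}^q\|y\|\,y^{(i)}\cos(i\ln\|y\|),\qquad\psi(0)=0,$$

$$h(y)=\tfrac12\|y\|^2+\eta\psi(y),\qquad f(t,y)=\chi(t)+h(y).\tag{2.1}$$

**Assumption 2.1**

(i) $\eta,m\in(0,\frac12]$. The function $\chi$ is convex, $\chi(0)=0$, $t\chi'(t)>0$ for $t\ne0$, and $\chi'$ is Lipschitz with constant $m$.

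(ii) $Q\ge\max\{2,\ B,\ 1/\eta,\ 1/\delta,\ 1/(\sigma-\delta),\ 1/(1-\sigma)\}$.

(iii) $t_0>0$ and $Q^{-1}\chi'(t_0)\le\|y_0\|\le Q\chi'(t_0)$.

The function $\psi$ is analytic off the origin, and $\psi(e^{2\pi}y)=e^{4\pi}\psi(y)$. Direct differentiation shows that the Hessian of the $i$-th summand has norm at most $(2+i)\sqrt{1+i^2}\le5i^2$. Hence $\nabla\psi$ is $1$-Lipschitz, and $h$ is $\frac12$-strongly convex with a $\frac32$-Lipschitz gradient. In particular,

$$\tfrac12\|y\|\le\|\nabla h(y)\|\le\tfrac32\|y\|,\qquad h\le\|\nabla h\|^2\le3h,\qquad h(y)\le\tfrac34\|y\|^2.\tag{2.2}$$

The minimum of $f$ is $f(0)=0$. The following estimate is of the type introduced for polynomials by Remez (1936).

**Lemma 2.1:** *There are an integer $\nu\ge2$ and a constant $c>0$, depending only on $q$, with the following property. Let $y,z,\xi\in\mathbb R^q$ with $z\ne0$ and $\|\xi\|=1$, and let $R\ge\|y\|+\|z\|$. Put $\varphi(\tau)=\xi^T\nabla h(y+\tau z)$. If $E\subset[0,1]$ has measure at least $\ell>0$, then*

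$$\sup_E|\varphi|\ge c\,\eta\,\ell^{2\nu(\nu+1)}\left(|\varphi(0)|+\|z\|^\nu R^{1-\nu}\right).\tag{2.3}$$

**Proof:** Constants in this proof depend only on $q$. For $y\ne0$ and a unit vector $v$, let $F(r)=\xi^T\nabla\psi(y+rv)$. We first show that $F^{(j)}(0)\ne0$ for some $j\ge2$.

Suppose not. After replacing $v$ by $-v$ if necessary, the ray $y+rv$, $r\ge0$, avoids the origin. By analyticity $F$ is affine on this ray, so $F(r)/r$ has a limit as $r\to\infty$. Since $\nabla\psi$ is Lipschitz,

$$5q^3\frac{F(r)}r=\sum_{i=1}^q\Big[\big(\xi^{(i)}+v^{(i)}\xi^Tv\big)\cos(i\ln r)-i\,v^{(i)}(\xi^Tv)\sin(i\ln r)\Big]+O(1/r).$$

The sum has a limit only if all its coefficients vanish. The sine terms then give $\xi^Tv=0$, and the cosine terms give $\xi=0$. This is a contradiction.

The set $\{1\le\|y\|\le e^{2\pi},\ \|v\|=\|\xi\|=1\}$ is compact. With the scaling property of $\psi$, this gives $\nu,c_1,C_1$ such that, for all $y\ne0$,

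$$\max_{2\le j\le\nu}\|y\|^{j-1}|F^{(j)}(0)|\ge c_1,\qquad|F^{(\nu+1)}(r)|\le C_1\|y\|^{-\nu}\quad(|r|\le\|y\|/2).$$

It suffices to prove (2.3) for $R=\|y\|+\|z\|$. Let $c_2\le\frac12$ be a small constant.

*Case 1: $\|z\|\le c_2\ell^\nu\|y\|$.* With $v=z/\|z\|$ we have $\varphi(\tau)=\xi^T(y+\tau z)+\eta F(\tau\|z\|)$. The Taylor polynomial of $\varphi$ of degree $\nu$ at $0$ has constant term $\varphi(0)$. It also has a coefficient of size at least $\eta c_1\|z\|^\nu\|y\|^{1-\nu}/\nu!$. The remainder on $[0,1]$ is at most $\eta C_1\|z\|^{\nu+1}\|y\|^{-\nu}$.

The set $E$ contains $\nu+1$ points at mutual distances at least $\ell/(2\nu+2)$. By Lagrange interpolation, the polynomial at one of these points is, in absolute value, at least a constant times $\ell^\nu$ times its largest coefficient. If $c_2$ is small enough, the remainder is at most half of this quantity. Hence

$$\sup_E|\varphi|\ge c_3\ell^\nu\left(|\varphi(0)|+\eta\|z\|^\nu\|y\|^{1-\nu}\right),\tag{2.4}$$

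which implies (2.3).

*Case 2: $\|z\|>c_2\ell^\nu\|y\|$.* Then $\|z\|\ge c_2\ell^\nu R/2$. Delete from $E$ all $\tau$ with $\|y+\tau z\|<\ell\|z\|/4$. The remaining set $E'$ has measure at least $\ell/2$.

Divide $[0,1]$ into $N_0=\lceil8/(c_2\ell(\ell/2)^\nu)\rceil$ equal intervals. In one of them $E'$ has relative measure at least $\ell/2$. The corresponding segment is $[y',y'+z']$ with $z'=z/N_0$ and $\ell\|z\|/8\le\|y'\|\le R$. Thus $\|z'\|\le c_2(\ell/2)^\nu\|y'\|$, and Case 1 applies to it with $\ell/2$ in place of $\ell$. Since $\|z'\|\ge c_4\ell^{2\nu+1}R$, inequality (2.4) gives

$$\sup_E|\varphi|\ge c_5\,\eta\,\ell^{2\nu(\nu+1)}R.$$

The bracket in (2.3) is at most $5R/2$, so the proof is complete. ∎

For a run on $f$, write $g_k=(\gamma_k,w_k)$, so that $\gamma_k=\chi'(t_k)$ and $w_k=\nabla h(y_k)$. Let $u_k=d_k/\|d_k\|$, let $v_k$ be the $y$-part of $u_k$, and set

$$G_k=\|g_k\|,\qquad\varepsilon_k=\|v_k\|,\qquad p_k=-g_k^Tu_k,\qquad a_k=\alpha_k\|d_k\|,$$

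$$Z_k=\frac{p_k}{\varepsilon_k},\qquad\vartheta_k=\frac{Z_k}{G_k+Z_k}.$$

Thus $\varepsilon_k$ measures how far the direction is from the axis, and $Z_k\ge p_k$ is the scale of the displacement in $y$.

Let $W_k$ be the set of lengths $a$ for which the step $au_k$ satisfies (1.3) and (1.4). By convexity, $W_k$ is a compact interval. It contains every $a$ at which the slope $g(x_k+au_k)^Tu_k$ lies in $[-\sigma p_k,-\delta p_k]$.

**Definition 2.1:** Given a unit vector $\xi_k\in\mathbb R^q$, put $\phi_k(a)=|\xi_k^T\nabla h(y_k+av_k)|$. A step $a\in W_k$ is *typical* if the set $\{a'\in W_k:\phi_k(a')\le\phi_k(a)\}$ has measure at least $|W_k|/Q$.

The steps that are not typical occupy at most a fraction $1/Q$ of $W_k$. The smallest maximizer of $\phi_k$ on $W_k$ is typical for every $Q$.

We write $X\lesssim Y$ if $X\le Q^CY$, where $C$ depends only on $q$.

**Lemma 2.2:** *Let Assumption 2.1 hold, and suppose that $\varepsilon_k^2\ge m$. Every strong Wolfe step satisfies*

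$$\frac{2Z_k}{5Q}\le\varepsilon_ka_k\le4Z_k,\qquad G_{k+1}\le G_k+10Z_k.\tag{2.5}$$

*If the step is typical, then also*

$$|\xi_k^Tw_{k+1}|\gtrsim|\xi_k^Tw_k|+(G_k+Z_k)\vartheta_k^\nu.\tag{2.6}$$

**Proof:** Along the line, the slope increases at a rate between $\varepsilon_k^2/2$ and $m+3\varepsilon_k^2/2\le5\varepsilon_k^2/2$. By (1.4), its total increase lies between $(1-\sigma)p_k$ and $2p_k$. This gives the bounds on $\varepsilon_ka_k$. The bound on $G_{k+1}$ follows from

$$\|g_{k+1}-g_k\|\le(m+\tfrac32\varepsilon_k)a_k\le10Z_k.$$

The same rates show that $W_k\subset[0,4p_k/\varepsilon_k^2]$ and $|W_k|\ge2(\sigma-\delta)p_k/(5\varepsilon_k^2)$. Apply Lemma 2.1 with $y=y_k$, $z=4p_kv_k/\varepsilon_k^2$ and $R=4(G_k+Z_k)$. For $E$ take the rescaled set $\{a'\in W_k:\phi_k(a')\le\phi_k(a_k)\}$, whose measure is at least $1/(10Q^2)$. Since $\|z\|=4Z_k$, we obtain (2.6). ∎

### 2.2. The motion along the valley

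Call a run *regular up to $K$* if $\varepsilon_k^2\ge m$ and $|\gamma_{k+1}-\gamma_k|\le\gamma_k/2$ for all $k<K$. The next lemma reduces the lower bound to an estimate of $\varepsilon_k$.

**Lemma 2.3:** *Let Assumption 2.1 hold, and consider a run with strong Wolfe steps. Let $M\ge\max\{Q,s\}$, and let $\mathcal S$ be a set of indices that meets any $s$ consecutive indices. Suppose that, whenever the run is regular up to $K$,*

$$\varepsilon_k\ge1/M\quad(k\le K),\qquad p_k\ge G_k/M\quad(k\le K,\ k\in\mathcal S).\tag{2.7}$$

*If $m\le M^{-30}$, then $t_k>0$ and $|t_{k+1}-t_k|\le M^{15}\gamma_k$ for all $k$.*

**Proof:** Put $\theta=1/(50M^5)$ and $H_k=h(y_k)$. Assume inductively that

$$\varepsilon_k^2\ge m,\qquad|\gamma_{k+1}-\gamma_k|\le\frac{\theta}{8s}\gamma_k\qquad(k<K).\tag{2.8}$$

Then the run is regular up to $K$, so (2.7) holds.

Let $k<K$. By (1.3) and (2.5), $f$ decreases by at least $\delta p_ka_k\ge\varepsilon_k^2a_k^2/(4Q)$. By convexity, $\chi$ decreases by at most $\gamma_ka_k$. Therefore

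$$H_{k+1}-H_k\le\gamma_ka_k-\frac{\varepsilon_k^2a_k^2}{4Q}\le2M^3\gamma_k^2-\frac{\varepsilon_k^2a_k^2}{8Q}.$$

If $k\in\mathcal S$, then (2.5) and (2.7) give $\varepsilon_ka_k\ge2G_k/(5M^2)$. By (2.2), we then have $\varepsilon_k^2a_k^2/(8Q)\ge\theta G_k^2\ge\theta H_k$. Thus

$$H_{k+1}\le(1-\theta\mathbf 1_{k\in\mathcal S})H_k+2M^3\gamma_k^2.$$

At least $(K-k)/s-1$ indices strictly between $k$ and $K$ belong to $\mathcal S$. Also, (2.8) gives $(\gamma_k/\gamma_K)^2\le e^{\theta(K-k)/(2s)}$, and Assumption 2.1 gives $H_0\le M^2\gamma_0^2$. Summing the recursion, we get

$$\frac{H_K}{\gamma_K^2}\le e^\theta\Big(M^2+2M^3\sum_{j\ge1}e^{-\theta j/(2s)}\Big)\le e^\theta\Big(M^2+\frac{4M^3s}\theta\Big)\le210M^9.$$

Hence $G_K\le26M^5\gamma_K$ by (2.2). Since $\varepsilon_K^2\ge M^{-2}\ge m$, inequality (2.5) applies at $K$ and gives

$$|t_{K+1}-t_K|\le a_K\le4M^2G_K\le M^{14}\gamma_K.$$

Finally, $|\gamma_{K+1}-\gamma_K|\le mM^{14}\gamma_K\le\theta\gamma_K/(8s)$. This closes the induction. All $\gamma_k$ are positive, and so are all $t_k$. ∎

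We can now prove the main result. For $q=2$ we always take $\xi_k$ perpendicular to $v_k$. Whether a step is typical then depends only on the current point and direction. In particular, the smallest maximizer of $\phi_k$ defines one strong Wolfe line search that serves for all methods.

**Theorem 2.1:** *There is an absolute constant $A$ with the following property. Let $q=2$, let Assumption 2.1 hold, put $\Lambda=Q^{As}$, and suppose that $m\le\Lambda^{-2}$. Then every $(B,s)$-safeguarded run with typical steps satisfies*

$$t_k>0,\qquad|t_{k+1}-t_k|\le\Lambda\,\chi'(t_k)\qquad\text{for all }k\ge0.\tag{2.9}$$

**Proof:** Suppose that the run is regular up to $K$. We verify (2.7) with $\mathcal S$ the set of safe indices and $M=Q^{Cs}$, where $C$ is absolute. Write $X\lesssim_sY$ for $X\le Q^{Cs}Y$ with some absolute $C$, and let $\wedge$ denote the determinant of two vectors in $\mathbb R^2$. For $k\ge1$ put

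$$J_k=|v_{k-1}\wedge w_k|,\qquad\zeta_k=J_k/G_k.$$

Multiplying (2.6) by $\varepsilon_k$ gives, for $k<K$,

$$J_{k+1}\gtrsim|v_k\wedge w_k|+\varepsilon_k(G_k+Z_k)\vartheta_k^\nu.\tag{2.10}$$

The $t$-component of $u_k$ has absolute value at least $1-\varepsilon_k$. Therefore $\gamma_k\le p_k+2\varepsilon_kG_k\le2\varepsilon_k(G_k+Z_k)$. With (2.5) and (2.10), this yields

$$J_{k+1}\gtrsim\gamma_k\vartheta_k^\nu,\qquad\zeta_{k+1}\gtrsim\varepsilon_k\vartheta_k^\nu.\tag{2.11}$$

*Step 1: one iteration loses at most a bounded factor.* For $1\le k\le K$ write $u_k=bu_{k-1}+b'g_k$. Taking $y$-parts, we find

$$|b|J_k=|v_k\wedge w_k|\le\varepsilon_kG_k,\qquad|b'|J_k=|v_k\wedge v_{k-1}|\le\varepsilon_k.$$

Since $1\le|b|+|b'|G_k$, it follows that

$$J_k\le2\varepsilon_kG_k,\qquad\text{that is,}\qquad\varepsilon_k\ge\zeta_k/2.\tag{2.12}$$

We claim that

$$J_{k+1}\gtrsim J_k,\qquad\zeta_{k+1}\gtrsim\zeta_k\qquad(1\le k<K).\tag{2.13}$$

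If $|b|\ge\frac14$, the first term of (2.10) gives the first inequality. If $|b|<\frac14$, then $|b'|G_k\ge\frac34$, and so $p_k\ge|b'|G_k^2-|b|G_k\ge G_k/2$. Hence $\vartheta_k\ge\frac13$, and the second term of (2.10) gives $J_{k+1}\gtrsim\varepsilon_kG_k\gtrsim J_k$.

If $Z_k\le G_k$, then $G_{k+1}\le11G_k$, and the second inequality follows from the first. Otherwise $\vartheta_k\ge\frac12$, and it follows from (2.11) and (2.12).

*Step 2: a safe index restores $J$.* Let $k<K$ be safe. If $k=0$ or $G_k\le2G_{k-1}$, then $Z_k\ge p_k\ge G_k/(2Q)$. Hence $\vartheta_k\gtrsim1$, and (2.11) gives $J_{k+1}\gtrsim\gamma_k$.

If $G_k>2G_{k-1}$, then $10Z_{k-1}>G_{k-1}$ by (2.5), so $\vartheta_{k-1}\gtrsim1$. Now (2.11) and (2.13) give $J_{k+1}\gtrsim J_k\gtrsim\gamma_{k-1}$.

Every $k\ge1$ is preceded by a safe index at distance at most $s$, and consecutive values of $\gamma$ differ by a factor of at most $2$. By (2.13), $J_k\gtrsim_s\gamma_k$ for $1\le k\le K$. With (2.12) we obtain

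$$\varepsilon_kG_k\gtrsim_s\gamma_k\qquad(0\le k\le K).\tag{2.14}$$

For $k=0$ this holds because $\varepsilon_0G_0=\|w_0\|\ge\gamma_0/(2Q)$.

*Step 3: a safe index restores $\zeta$.* By (2.14),

$$p_k\le\gamma_k+\varepsilon_kG_k\lesssim_s\varepsilon_kG_k\qquad(k\le K).\tag{2.15}$$

Thus $Z_k\lesssim_sG_k$, and (2.5) gives $G_{k+1}\lesssim_sG_k$ for $k<K$. At a safe index $k\le K$, condition (1.6) therefore implies $p_k\gtrsim_sG_k$. This is the second part of (2.7).

At such an index, (2.15) gives $\varepsilon_k\gtrsim_s1$, and $Z_k\ge p_k$ gives $\vartheta_k\gtrsim_s1$. If $k<K$, then (2.11) gives $\zeta_{k+1}\gtrsim_s1$. Using (2.13) at most $s$ times, we get $\zeta_k\gtrsim_s1$ for all $1\le k\le K$. By (2.12), this proves the first part of (2.7).

No constant depends on $K$, so Lemma 2.3 gives (2.9) with $\Lambda=M^{15}$. ∎

More terms do not help if the directions are bounded at every iteration.

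**Theorem 2.2:** *Let $r\ge1$ and $q=r+1$, and let Assumption 2.1 hold. Consider a run with $d_0=-g_0$ and*

$$d_k\in-\tau_kg_k+V_k,\qquad\tau_k\ge\frac1B,\qquad-g_k^Td_k\ge\frac{\|g_k\|^2}B,\qquad\|d_k\|\le B\|g_k\|,$$

*where $V_k$ is a subspace of dimension at most $r$ that is fixed before $\alpha_{k-1}$ is computed. Take $\xi_k$ perpendicular to the $y$-parts of all vectors in $V_{k+1}$, and suppose that the steps are typical. Then (2.9) holds with $\Lambda=Q^{A_r}$ whenever $m\le\Lambda^{-2}$, where $A_r$ depends only on $r$.*

**Proof:** Here $p_k\ge G_k/B^2$ for all $k$, so $\vartheta_k\gtrsim1$. If the run is regular up to $K$, then Lemma 2.2 gives

$$|\xi_k^Tw_{k+1}|\gtrsim G_k+Z_k\gtrsim G_{k+1}\qquad(k<K).$$

By the choice of $\xi_k$,

$$\varepsilon_{k+1}\ge\frac{\tau_{k+1}|\xi_k^Tw_{k+1}|}{\|d_{k+1}\|}\gtrsim1.$$

Also $\varepsilon_0=\|w_0\|/G_0\gtrsim1$. Now apply Lemma 2.3 with $s=1$. ∎

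For three-term methods, one takes $V_k=\operatorname{span}\{d_{k-1},g_{k-1}\}$.

## 3. The order of convergence of the modified methods

We first identify the methods to which Theorem 2.1 applies.

**Lemma 3.1:** *A descent run of (1.2) with strong Wolfe steps is*

*(i) $(6\mu,1)$-safeguarded if (1.5) holds;*

*(ii) $(B,1)$-safeguarded if $-g_k^Td_k\ge\|g_k\|\|d_k\|/B$ for all $k$;*

*(iii) $(1,s)$-safeguarded if it is restarted with $\beta_k=0$ at least once in every $s$ iterations.*

**Proof:** Parts (ii) and (iii) are immediate. Under (1.5), Yousif et al. (2022, Theorems 2.1 and 2.2) proved that $\|g_k\|<2\|d_k\|$ and $-g_k^Td_k\ge(1-2\mu\sigma)\|g_k\|^2\ge\|g_k\|^2/2$. Hence

$$\|d_k\|\le\|g_k\|+\frac{2\mu\|g_k\|^2}{\|g_{k-1}\|}\le\frac{3\mu\|g_k\|^2}{\min\{\|g_k\|,\|g_{k-1}\|\}},$$

and (1.6) holds with $B=6\mu$. ∎

Part (i) covers OPRP and OHS, and also the RMIL+ method studied by Yousif (2020). Part (ii) covers the safeguarded learned coefficients of Kimiaei and Babaie-Kafaki (2026). Part (iii) covers every restarted formula that generates descent directions.

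From now on we take $A\ge3$.

**Theorem 3.1:** *Under the hypotheses of Theorem 2.1, every $(B,s)$-safeguarded run with typical steps has the following properties.*

*(i) Let $\chi(t)=mt^2/2$, so that $f$ is strongly convex with condition number at most $\kappa=3/(2m)$. Then*

$$f(x_k)\ge(1-\Lambda m)^{2k+1}f(x_0).\tag{3.1}$$

*(ii) Let $j\ge1$ be an integer, let $\chi'(t)=\frac m{j+1}\operatorname{sign}(t)\min\{|t|,1\}^{j+1}$, and let $t_0=1$. Then $f$ is convex and*

$$f(x_k)\ge\frac m{(j+1)(j+2)}(k+1)^{-1-2/j}.\tag{3.2}$$

**Proof:** (i) By (2.9), $t_k\ge(1-\Lambda m)^kt_0$. By (2.2), $h(y_0)\le\frac32Q^2m\chi(t_0)\le\Lambda m\chi(t_0)$, so $\chi(t_0)\ge(1-\Lambda m)f(x_0)$. Since $f(x_k)\ge\chi(t_k)$, we get (3.1).

(ii) Since $\Lambda m\le\frac12$, the map $T(t)=t-\Lambda\chi'(t)$ is increasing. On $(0,1]$ we have $T(t)\ge t(1-t^j/(2j))$, and therefore $T(t)^{-j}\le t^{-j}+1$. From $t_{k+1}\ge T(t_k)$ it follows that $t_k\ge(k+1)^{-1/j}$, which gives (3.2). ∎

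The matching upper bounds follow from the classical argument of Zoutendijk (1970).

**Theorem 3.2:** *Let $f$ be any convex function with an $L$-Lipschitz gradient, bounded level sets and minimum value $f^*$. Every $(B,s)$-safeguarded run with strong Wolfe steps satisfies $f(x_k)-f^*=O(1/k)$. If $f$ is $m$-strongly convex and $\kappa=L/m$, then*

$$f(x_k)-f^*\le\Big(1-\frac{2\delta(1-\sigma)}{B^2\kappa}\Big)^{\lfloor k/s\rfloor}\big(f(x_0)-f^*\big).$$

**Proof:** Condition (1.4) gives $a_k\ge(1-\sigma)p_k/L$. By (1.3), $f$ then decreases by at least $\delta(1-\sigma)p_k^2/L$. Put $\Delta_k=f(x_k)-f^*$, which is nonincreasing. At a safe index, $p_k^2\ge2m\Delta_k/B^2$ in the strongly convex case. In the convex case $p_k\ge\Delta_k/(BR)$, where $R$ is the diameter of the initial level set. Both claims follow. ∎

Thus, for fixed $B,s,\delta,\sigma$, the worst-case number of iterations needed to reduce the error by a factor $\epsilon\le\frac12$ is $\Theta(\kappa\log(1/\epsilon))$ for every safeguarded method. On convex functions, the worst-case exponent is exactly $1$.

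Theorem 3.1 also limits what can be gained by letting the parameters grow. With $\delta$ and $\sigma$ fixed, halving the error in $O(\kappa^{1-c})$ iterations under every strong Wolfe line search requires $s\log(2B)=\Omega(\log\kappa)$.

**Remark 3.1:** A weaker bound survives when the steps are random. Fix $B,s,\delta,\sigma$ and $\eta=\frac12$, and draw each step uniformly from $W_k$. For small $m$, take $Q=m^{-1/(2As)}$ and $N=\lfloor\sqrt Q\rfloor$. With probability at least $1-Q^{-1/2}$, the first $N$ steps are typical. Such a run can be continued by typical steepest descent steps, so (3.1) gives $f(x_N)\ge f(x_0)/2$. Hence a positive power of $\kappa$ iterations is still necessary.

## 4. Comparison with the unmodified HS method

In this section we show that the slow convergence is caused by the safeguard. Take $q=2$, an integer $N\ge1$, and

$$m=\eta^{2N},\qquad\chi(t)=mt^2/2,\qquad t_0=1,\qquad\|y_0\|=\eta m.\tag{4.1}$$

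**Theorem 4.1:** *Let $0<\delta<\sigma\le\frac14$. There is $c_N>0$ such that, for all sufficiently small $\eta$, the following holds on the problem (4.1). With any strong Wolfe steps, the HS method generates descent directions until $f(x_k)\le(1-c_N)f(x_0)$, and this happens for some $k\le N+1$.*

**Proof:** We show along the way that $d_k$ is a positive multiple of a vector $D_k=(-1,z_k)$. Put

$$b_k=\frac{\|w_k\|\|z_k\|}{\gamma_k},\qquad\omega_k=\frac m{\|z_k\|^2},\qquad e_k=\eta+b_k+\omega_k,$$

with $\omega_k=\infty$ if $z_k=0$. The number $P_k=-g_k^TD_k$ lies between $(1-b_k)\gamma_k$ and $(1+b_k)\gamma_k$. So $d_k$ is a descent direction when $\gamma_k>0$ and $b_k<1$. Initially $\|z_0\|\le3\eta/2$ and $b_0=\|z_0\|^2\le\eta$.

*One HS iteration.* Suppose that $\|z_k\|\le1$ and that $e_k$ is below a small absolute constant $e_*$. Write the step as $aD_k$, and let $Y=g_{k+1}-g_k$. Since $\nabla\psi$ is $1$-Lipschitz,

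$$Y=a\big(-m,\ z_k+O(\eta\|z_k\|)\big),\qquad D_k^TY=a\|z_k\|^2(1+O(e_k)).$$

By (1.4), $\gamma_k/2\le a\|z_k\|^2\le2\gamma_k$. Consequently $(1-2\omega_k)\gamma_k\le\gamma_{k+1}\le\gamma_k$ and $\|w_k\|\le2b_ka\|z_k\|$. It follows that

$$w_{k+1}=a\big(z_k+O(e_k\|z_k\|)\big),\qquad g_{k+1}^TY=a^2\|z_k\|^2(1+O(e_k)).$$

Hence $\beta_{k+1}^{HS}d_k=a(1+O(e_k))D_k$. The $t$-component of $d_{k+1}$ is therefore at most $-a/2$, and its $y$-part is $O(e_ka\|z_k\|)$. With an absolute constant $C\ge1$, we obtain

$$\|z_{k+1}\|\le Ce_k\|z_k\|,\qquad b_{k+1}\le Ce_k.\tag{4.2}$$

*Reaching the axis.* If $\omega_j\le\eta$ for all $j<k$, where $k\le N-1$, then (4.2) gives $b_k\le C_N\eta$ and $\|z_k\|\le C_N\eta^{k+1}$. Here $C_N$ depends only on $N$. For $k=N-1$, this means $\omega_k\ge C_N^{-2}>\eta$. So there is a first index $k\le N-1$ with $\omega_k>\eta$.

Choose $\omega_*\in(0,\frac18]$ with $(C_N+2)\omega_*\le\min\{e_*,1/(2C)\}$. If $\omega_k<\omega_*$, then $e_k\le(C_N+2)\omega_k$, and (4.2) gives

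$$b_{k+1}\le\tfrac12,\qquad\omega_{k+1}\ge\frac1{C^2(C_N+2)^2\omega_k}\ge\omega_*.$$

In either case, for small $\eta$, there is an index $j\le N$ with $\omega_j\ge\omega_*$, $b_j\le\frac12$ and $\gamma_j\ge\gamma_0/2$.

*The long step.* Along $D_j$, the slope increases at a rate between $\lambda/2$ and $3\lambda/2$, where $\lambda=m+\|z_j\|^2\le m(1+1/\omega_*)$. The minimum on this line is at least $P_j^2/(3\lambda)$ below $f(x_j)$. A step satisfying (1.4) is at most $\sigma^2P_j^2/\lambda$ above that minimum. Therefore

$$f(x_j)-f(x_{j+1})\ge\frac{P_j^2}{4\lambda}\ge\frac{\gamma_0^2}{64m(1+1/\omega_*)}.$$

Since $f(x_j)\le f(x_0)\le\gamma_0^2/m$, the theorem holds with $c_N=1/(64(1+1/\omega_*))$. ∎

**Corollary 4.1:** *Fix $B$, $s$, $0<\delta<\sigma\le\frac14$ and $0<\epsilon\le\frac12$, and let $N\ge As/(2\epsilon)$. As $\eta\to0$ in (4.1), the HS method reaches the level $(1-c_N)f(x_0)$ within $N+1$ iterations. Every $(B,s)$-safeguarded run whose steps are typical for $Q=1/\eta$ needs $\Omega(\kappa^{1-\epsilon})$ iterations to reach it.*

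**Proof:** For small $\eta$, Assumption 2.1 holds with $Q=1/\eta$. Moreover $m\le\Lambda^{-2}$ and $\Lambda m\le m^{1-\epsilon}$. By (3.1), reaching this level requires $(2k+1)m^{1-\epsilon}\ge c_N$. ∎

So, for every fixed $\mu$, truncating HS to satisfy (1.5) can turn a bounded number of iterations into almost $\kappa$, whatever value replaces the rejected coefficient.

The same example shows that the exponent in $\Lambda=Q^{As}$ must grow linearly with $s$. Indeed, $N+1$ HS steps followed by steepest descent form a $(1,N+1)$-safeguarded run. For small $\eta$, this run contradicts (3.1) with $\Lambda=Q^N$.

## 5. Conclusions

In this paper we determined the best order of convergence that the criterion (1.5), an angle test or a periodic restart can guarantee under all strong Wolfe steps. For fixed parameters it is $\Theta(\kappa\log(1/\epsilon))$, the order of steepest descent. For each large $\kappa$, one function of three variables shows this for all choices of the coefficients. A better guarantee must relax the safeguard as $\kappa$ grows, leave the recurrence, or assume more about the steps or the function.

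The result has three limits.

- The exact step may belong to the exceptional set, so we prove nothing for exact line search.
- The function $f$ is not twice differentiable on the axis of the valley, so local results that need a continuous Hessian are not affected.
- The constant $A$ is not explicit.

We were not able to decide whether a single function can force $\Omega(\kappa)$ iterations for all safeguarded coefficients under exact line search. This seems the natural next question.
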